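\documentclass{amsart}

\usepackage[colorlinks]{hyperref}
\usepackage{mathtools}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand*{\rset}{\mathbb{R}}
\newcommand*{\PX}{\mathcal{P}(X)}
\newcommand*{\toJ}{\xrightarrow{J}}
\newcommand*{\weak}{\rightharpoonup}

\begin{document}

\title[Consistency of Fr\'echet barycenters]{A short proof of the consistency of Fr\'echet barycenters for a general transportation cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Kroshnin's theorem that regularized Fr\'echet barycenters for a general transportation cost are stable under convergence of the underlying distributions. One inequality of Opial type, obtained from Fatou's lemma, shows both that a weak limit of barycenters is a barycenter and that the convergence holds in the transportation sense. The argument also gives existence, and it extends to measures without a finite moment with no further condition on the cost.
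\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This note concerns the mean of a random probability measure when the discrepancy between two measures is an optimal transportation cost. Such means go back to M.~Agueh and G.~Carlier~\cite{AC}, who treated finitely many measures on $\rset^d$ and the quadratic cost. T.~Le~Gouic and J.-M.~Loubes~\cite{LL} proved their existence and consistency in the $p$-Wasserstein space over a locally compact geodesic space.

A.~Kroshnin~\cite{K} replaced the power of a distance by a continuous cost $c$, which may be asymmetric and obeys the triangle inequality only up to an additive constant $A$ and a factor $B$. If $J$ is the corresponding optimal transportation cost and $G$ is a regularizer, a \emph{Fr\'echet barycenter} of a distribution $P$ on the space of measures is a minimizer of
\[
\nu \mapsto \int J(\mu,\nu)\,dP(\mu) + G(\nu).
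\]
The main theorem of~\cite{K} says that if $P_n$ converge to $P$ in the transportation sense, then barycenters of $P_n$ form a precompact sequence for the topology defined by $J$, and all its limit points are barycenters of $P$.

We derive this theorem from the following strengthening of lower semicontinuity: if $J(\mu,\mu_n)\to0$ and $\nu_n$ converge weakly to $\nu$, then
\begin{equation}\label{eq:opial}
J(\mu,\nu) + \frac1B \liminf J(\nu,\nu_n) \le \liminf J(\mu_n,\nu_n).
\end{equation}
The second term on the left does not depend on $\mu$, so integration over $\mu$ leaves it unchanged. When the $\nu_n$ are barycenters, minimality forces it to vanish. This replaces both the truncation argument of~\cite{K} and the theory on which that argument rests: joint continuity of $J$, the criteria for convergence and compactness, and the transfer of these results to distributions on the space of measures. We use only the textbook facts listed in Subsection~\ref{subsec:facts}.

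Section~\ref{sec:cost} fixes the setting. Section~\ref{sec:convergence} contains the two lemmas that we need, the second of which gives~\eqref{eq:opial}. The theorem is proved in Subsection~\ref{subsec:consistency}, where we also deduce the law of large numbers. In Subsection~\ref{subsec:classes} we remove the moment condition.

\section{The transportation cost}\label{sec:cost}

\subsection{Notation and assumptions}

Let $X$ be a separable metric space with a base point $x_0$. Let $c\colon X\times X\to[0,\infty)$ be continuous, and suppose that each of the conditions $c(x,x_n)\to0$ and $c(x_n,x)\to0$ is equivalent to $x_n\to x$. In particular, $c(x,x)=0$. Throughout we make the two assumptions under which barycenters are studied in~\cite{K}.

\begin{assumption}\label{asm:triangle}
For some $A\ge0$ and $B>0$,
\begin{equation}\label{eq:triangle}
c(x,y)\le A+B\bigl(c(x,z)+c(z,y)\bigr),\qquad x,y,z\in X,
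\end{equation}
and this remains true when the two arguments are interchanged in any of the three occurrences of $c$.
\end{assumption}

\begin{assumption}\label{asm:balls}
The sets $\{y: c(z,y)\le r\}$ are compact for all $z\in X$ and $r\ge0$.
\end{assumption}

Thus $X$ is locally compact, and hence Polish. The set $\PX$ of Borel probability measures on $X$ is Polish for the weak convergence, written $\weak$, and we give it the corresponding Borel $\sigma$-algebra. A \emph{distribution} is a probability measure on $\PX$. Writing $\xi\sim\mu$ when $\xi$ has law $\mu$, put
\[
J(\mu,\nu)\coloneqq\inf_{\xi\sim\mu,\ \eta\sim\nu}\E c(\xi,\eta),
\qquad
\mathcal J(P,P')\coloneqq\inf_{\bm\mu\sim P,\ \bm\mu'\sim P'}\E J(\bm\mu,\bm\mu')
\]
for measures $\mu,\nu$ and distributions $P,P'$. We write $\nu_n\toJ\nu$ if $J(\nu,\nu_n)\to0$. Finally,
\[
M(\mu)\coloneqq J(\delta_{x_0},\mu)=\int c(x_0,x)\,d\mu(x),
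\qquad
E_0\coloneqq\{\mu\in\PX: M(\mu)<\infty\}.
\]

\subsection{Standard facts}\label{subsec:facts}

Besides Fatou's lemma and the convergence theorems of Lebesgue and Vitali, we use the following.

\emph{Optimal pairs.} The infimum defining $J$ is attained \cite[Theorem~4.1]{V}. By Kantorovich duality \cite[Theorem~5.10(i)]{V}, $J$ is a supremum of weakly continuous functions. It is therefore Borel, so its integrals are defined.

\emph{Gluing.} If $S$ is Polish and countably many laws $\gamma_n$ on $S\times S$ have the same first marginal, then there are random elements $\xi,\xi_n$ on one probability space with $(\xi,\xi_n)\sim\gamma_n$ for all $n$. (Disintegrate each $\gamma_n$ and take the $\xi_n$ conditionally independent given $\xi$.)

\emph{Prokhorov's and Skorokhod's theorems.} On a separable metric space, a tight sequence of laws has a weakly convergent subsequence, and weakly convergent laws can be realized by almost surely convergent random elements \cite[Sections~11.5 and~11.7]{D}.

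\section{Transportation convergence}\label{sec:convergence}

Every sequence $\mu_n\toJ\mu$ has a subsequence with $\sum_n J(\mu,\mu_n)<\infty$. We state both lemmas for such sequences, because summability supplies an integrable majorant.

\begin{lemma}[upper bound]\label{lem:upper}
Let $s\coloneqq\sum_n J(\mu,\mu_n)<\infty$. Then $\mu_n\weak\mu$, and for every $\nu\in\PX$
\begin{equation}\label{eq:upper}
J(\mu_n,\nu)\le A+B\bigl(s+J(\mu,\nu)\bigr),
\qquad
\limsup J(\mu_n,\nu)\le J(\mu,\nu).
\end{equation}
If $\mu\in E_0$, then $c(x_0,\cdot)$ is uniformly integrable with respect to the $\mu_n$.
\end{lemma}

\begin{proof}
Glue optimal pairs $(\xi,\xi_n)$ for $J(\mu,\mu_n)$ and $(\xi,\eta)$ for $J(\mu,\nu)$. The variable $Z\coloneqq\sum_n c(\xi,\xi_n)$ has mean $s<\infty$. Hence $\xi_n\to\xi$ a.s., and $\mu_n\weak\mu$. By~\eqref{eq:triangle},
\[
c(\xi_n,\eta)\le A+B\bigl(Z+c(\xi,\eta)\bigr).
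\]
Since $J(\mu_n,\nu)\le\E c(\xi_n,\eta)$, the first inequality in~\eqref{eq:upper} follows by taking expectations. The second follows by dominated convergence if $J(\mu,\nu)<\infty$, and is trivial otherwise. For the last claim, use the majorant $c(x_0,\xi_n)\le A+B\bigl(Z+c(x_0,\xi)\bigr)$.
\end{proof}

The next lemma is modelled on Opial's inequality in Hilbert space~\cite{O}. For the quadratic cost on a Hilbert space and $\mu_n=\mu$, inequality~\eqref{eq:opial} was proved by E.~Naldi and G.~Savar\'e \cite[Theorem~5.1]{NS}, with the better constant $1$ in place of $1/B$. Having no inner product, we apply Fatou's lemma to the difference of the two sides of~\eqref{eq:triangle}. This device is familiar from Novinger's proof~\cite{N} that a.e.\ convergence and convergence of norms imply convergence in $L^p$; see also~\cite{BL}.

\begin{lemma}[lower bound]\label{lem:lower}
Let $\mu\in E_0$ and $\sum_n J(\mu,\mu_n)<\infty$. Let $\nu_n\in\PX$ satisfy $L\coloneqq\liminf J(\mu_n,\nu_n)<\infty$. Then there are a measure $\nu\in\PX$ and a subsequence such that $\nu_{n_k}\weak\nu$ and
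\[
J(\mu,\nu)+\frac1B\limsup_k J(\nu,\nu_{n_k})\le L.
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which the costs $J(\mu_n,\nu_n)$ are finite and tend to $L$, and take optimal pairs $(\xi_n,\eta_n)$ for them. The variables $c(x_0,\xi_n)$ are uniformly integrable by Lemma~\ref{lem:upper}. Their means are thus bounded, and by~\eqref{eq:triangle} so are the means of $c(x_0,\eta_n)$. By Markov's inequality and Assumption~\ref{asm:balls}, the laws of the pairs are tight. By Prokhorov's and Skorokhod's theorems we may assume, along a further subsequence, that $(\xi_n,\eta_n)\to(\xi,\eta)$ a.s.

Then $\xi\sim\mu$ because $\mu_n\weak\mu$, and $\nu_n\weak\nu$, where $\nu$ is the law of $\eta$. Fatou's lemma gives $\E c(x_0,\eta)<\infty$. Hence the variables
\[
c(\xi_n,\eta)\le A+B\bigl(c(x_0,\xi_n)+c(x_0,\eta)\bigr)
\]
are uniformly integrable, and $\E c(\xi_n,\eta)\to\E c(\xi,\eta)<\infty$. By~\eqref{eq:triangle} and the continuity of~$c$,
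\[
0\le A+Bc(\xi_n,\eta)+Bc(\xi_n,\eta_n)-c(\eta,\eta_n)\longrightarrow A+2Bc(\xi,\eta)\quad\text{a.s.}
\]
Fatou's lemma now yields
\[
A+2B\E c(\xi,\eta)\le A+B\E c(\xi,\eta)+BL-\limsup\E c(\eta,\eta_n),
\]
that is, $\E c(\xi,\eta)+\frac1B\limsup\E c(\eta,\eta_n)\le L$. It remains to use $J(\mu,\nu)\le\E c(\xi,\eta)$ and $J(\nu,\nu_n)\le\E c(\eta,\eta_n)$.
\end{proof}

The lemmas also recover the description of the transportation topology on $E_0$ given in~\cite{K}. It is not used in the proof of Theorem~\ref{thm:main}. We record it to show that our sequential formulation of that theorem agrees with the topological one, and for the law of large numbers.

\begin{corollary}[topology]\label{cor:topology}
The conditions $J(\nu,\nu_n)\to0$ and $J(\nu_n,\nu)\to0$ are equivalent. On $E_0$ they hold iff $\nu_n\weak\nu$ and $M(\nu_n)\to M(\nu)$. The balls $\{\nu\in E_0:J(\lambda,\nu)<r\}$, $\lambda\in E_0$, form a basis of a separable metrizable topology $\tau_J$ whose convergence is $\toJ$.
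\end{corollary}

\begin{proof}
Both equivalences can be checked along subsequences. The first follows from~\eqref{eq:upper} with $\nu=\mu$, applied to $c$ and to the transposed cost $c(y,x)$, which satisfies the same assumptions. In the second, necessity follows from Lemma~\ref{lem:upper}, and sufficiency from Lemma~\ref{lem:lower} with $\mu_n=\mu=\delta_{x_0}$. Thus $\toJ$ is the convergence induced by the embedding $\nu\mapsto(\nu,M(\nu))$ of $E_0$ into $\PX\times\rset$. In the induced topology the balls are open, by~\eqref{eq:upper} for the transposed cost. Every neighbourhood of $\nu$ contains a ball centred at $\nu$, since otherwise some sequence $\nu_n\toJ\nu$ would avoid it.
\end{proof}

\section{\texorpdfstring{Fr\'echet}{Frechet} barycenters}\label{sec:barycenters}

\subsection{Regularized barycenters}

Fix a functional $G\colon\PX\to\rset\cup\{+\infty\}$ that is bounded below and weakly lower semicontinuous. The choice $G=0$ gives ordinary barycenters. For regularized barycenters with the quadratic cost, see~\cite{BCP}.

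\begin{definition}
For a distribution $P$ put
\[
F_P(\nu)\coloneqq\int J(\mu,\nu)\,dP(\mu)+G(\nu),
\qquad
m(P)\coloneqq\inf_{\nu\in\PX}F_P(\nu)>-\infty.
\]
A \emph{$G$-regularized Fr\'echet barycenter} of $P$ is a measure $\nu$ with $F_P(\nu)=m(P)<\infty$. The set of such measures is denoted by $\Bary_G(P)$.
\end{definition}

By~\eqref{eq:triangle}, $M(\nu)\le A+B\bigl(M(\mu)+J(\mu,\nu)\bigr)$. So if $P$ is concentrated on $E_0$, then every $\nu$ with $F_P(\nu)<\infty$, and in particular every barycenter, lies in $E_0$.

\subsection{Existence and consistency}\label{subsec:consistency}

The following is \cite[Theorem~5.5]{K}, with the existence of a barycenter of $P$ moved from the hypotheses to the conclusion.

The plan of coupling the random measures and applying Fatou's lemma comes from \cite[Theorem~3]{LL}. There, and in A.~Q.~Jaffe's version for abstract metric spaces~\cite{J}, the cost is a power of a metric, and weak convergence is improved to metric convergence in a separate step. In~\cite{LL} that step rests on Lemma~14, whose use of Skorokhod's theorem and uniform integrability we followed in Lemma~\ref{lem:lower}. The observation that failure of transportation convergence raises the cost by a fixed amount is due to Kroshnin~\cite{K}, who obtains it by truncation. Lemma~\ref{lem:lower} makes this amount explicit.

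\begin{theorem}\label{thm:main}
Let $P$ and $P_n$ be distributions on $E_0$ with $\mathcal J(P,P_n)\to0$ and $m(P)<\infty$. Then $\Bary_G(P)$ is nonempty, and so is $\Bary_G(P_n)$ for all large $n$. For any choice of $\nu_n\in\Bary_G(P_n)$, every subsequence of $\{\nu_n\}$ has a further subsequence converging in the sense of $\toJ$, and every such limit belongs to $\Bary_G(P)$. In particular, $\nu_n\toJ\nu^*$ if $\Bary_G(P)=\{\nu^*\}$.
\end{theorem}

\begin{proof}
Write $F,F_n,m,m_n$ for $F_P,F_{P_n},m(P),m(P_n)$. We prove two claims:
\begin{enumerate}
\item[(a)] $\limsup m_n\le m$;
\item[(b)] every sequence $\{\nu_n\}$ with $\limsup F_n(\nu_n)\le m$ has a subsequence $\nu_{n_k}\toJ\nu^*\in\Bary_G(P)$.
\end{enumerate}
In both we may pass to a subsequence, in (a) to one realizing the upper limit, and assume that $\sum_n\mathcal J(P,P_n)<\infty$. Gluing couplings that are optimal up to $2^{-n}$, we get random measures $\bm\mu\sim P$ and $\bm\mu_n\sim P_n$ for which $\bm s\coloneqq\sum_n J(\bm\mu,\bm\mu_n)$ is integrable, and hence finite a.s.

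(a) Let $F(\nu)<\infty$. By Lemma~\ref{lem:upper}, the variables $J(\bm\mu_n,\nu)$ have the integrable majorant $A+B\bigl(\bm s+J(\bm\mu,\nu)\bigr)$, and their upper limit is at most $J(\bm\mu,\nu)$ a.s. By Fatou's lemma for upper limits,
\[
\limsup m_n\le\limsup F_n(\nu)\le F(\nu).
\]
Take the infimum over $\nu$.

(b) Since $G$ is bounded below, Fatou's lemma gives $\liminf J(\bm\mu_n,\nu_n)<\infty$ a.s. Applying Lemma~\ref{lem:lower} at a single outcome, we find a subsequence along which $\nu_n\weak\nu^*$. Thin it so that $J(\nu^*,\nu_n)\to d\in[0,\infty]$, and keep only these indices. This subsequence, $\nu^*$ and $d$ are not random. Applying Lemma~\ref{lem:lower} to it, now at almost every outcome, we get
\[
J(\bm\mu,\nu^*)+\frac dB\le\liminf J(\bm\mu_n,\nu_n)\quad\text{a.s.}
\]
Indeed, this is trivial where the right side is infinite, and elsewhere any subsequence produced by the lemma has the same limits $\nu^*$ and $d$. By Fatou's lemma and the lower semicontinuity of $G$,
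\[
F(\nu^*)+\frac dB\le\liminf F_n(\nu_n)\le m\le F(\nu^*).
\]
As $m$ is finite, $F(\nu^*)=m$ and $d=0$. This proves (b).

Claim (b), applied to a constant sequence of distributions and a minimizing sequence of measures, shows that every distribution $Q$ on $E_0$ with $m(Q)<\infty$ has a barycenter. This covers $P$ and, by (a), $P_n$ for all large $n$. If $\nu_n\in\Bary_G(P_n)$, then $F_n(\nu_n)=m_n$, so by (a) claim (b) applies to every subsequence. Limits for $\toJ$ are weak limits by Lemma~\ref{lem:upper}, and hence unique. The remaining assertions follow.
\end{proof}

\begin{corollary}[law of large numbers]
Let $\bm\mu_1,\bm\mu_2,\dots$ be independent with a common distribution $P$ on $E_0$, and let $m(P)<\infty$. Then almost surely the conclusions of Theorem~\ref{thm:main} hold for $P_n\coloneqq\frac1n\sum_{i=1}^n\delta_{\bm\mu_i}$.
\end{corollary}

\begin{proof}
Choose $\nu$ with $F_P(\nu)<\infty$. Since $M(\mu)\le A+B\bigl(M(\nu)+J(\mu,\nu)\bigr)$, we have $\int M\,dP<\infty$. By Corollary~\ref{cor:topology}, $(E_0,\tau_J)$ is separable and metrizable, and it has the same Borel sets as the weak topology because $M$ is Borel. By Varadarajan's theorem on empirical measures \cite[Theorem~11.4.1]{D} and the scalar strong law, almost surely $P_n$ converges weakly to $P$ on this space and $\int M\,dP_n\to\int M\,dP$.

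Fix such a realization. Skorokhod's theorem gives $\bm\lambda_n\sim P_n$ and $\bm\lambda\sim P$ with $\bm\lambda_n\toJ\bm\lambda$ a.s. By Scheff\'e's lemma, $M(\bm\lambda_n)\to M(\bm\lambda)$ in $L^1$. The variables $J(\bm\lambda,\bm\lambda_n)\le A+B\bigl(M(\bm\lambda)+M(\bm\lambda_n)\bigr)$ are therefore uniformly integrable, and $\mathcal J(P,P_n)\le\E J(\bm\lambda,\bm\lambda_n)\to0$.
\end{proof}

\subsection{Measures without a finite moment}\label{subsec:classes}

At the end of~\cite{K} it is stated without proof that $E_0$ may be replaced by any class $\{\mu:J(\mu_0,\mu)<\infty\}$, provided that $c$ satisfies stronger triangle inequalities in which one of the two factors is arbitrarily close to~$1$. Our argument needs no such condition. It is enough to make the base point random.

\begin{theorem}
Lemma~\ref{lem:lower} holds for every $\mu\in\PX$, and Theorem~\ref{thm:main} holds for arbitrary distributions on $\PX$.
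\end{theorem}

\begin{proof}
The class $E_0$ enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:lower}, so we need only extend the lemma. As before, assume that the costs $J(\mu_n,\nu_n)$ are finite and tend to $L$. Take $\xi,\xi_n,Z$ as in the proof of Lemma~\ref{lem:upper}. Let $\zeta$ be the first point $z$ of a fixed dense sequence in $X$ with $c(z,\xi)\le1$. The variables $c(\zeta,\xi_n)\le A+B(1+Z)$ are uniformly integrable. For each $n$, glue along $\xi_n$ to obtain a triple $(\zeta,\xi_n,\eta_n)$ in which $(\xi_n,\eta_n)$ is optimal for $J(\mu_n,\nu_n)$. By~\eqref{eq:triangle}, the means of $c(\zeta,\eta_n)$ are bounded.

Let $z$ be one of the countably many values that $\zeta$ takes with positive probability. Given $\zeta=z$, the conditional means of $c(z,\xi_n)$ and $c(z,\eta_n)$ are bounded in $n$, so the conditional laws of $(\xi_n,\eta_n)$ are tight. Along a diagonal subsequence they converge weakly for every such $z$. Take a Skorokhod representation for each $z$, and select among these representations by an independent copy of $\zeta$. This realizes the triples $(\zeta,\xi_n,\eta_n)$, with unchanged laws and a common $\zeta$, so that $(\xi_n,\eta_n)$ converges a.s. The second paragraph of the proof of Lemma~\ref{lem:lower} now applies verbatim, with $\zeta$ in place of $x_0$.
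\end{proof}

\end{document}
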